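# On the Speed of Evolutionary Computation for Stochastic Combinatorial Optimization: A Drift Theorem and a Converse for Mutation-Only Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper bounds the number of noisy evaluations that evolutionary computation (EC) needs to solve a stochastic combinatorial optimization problem. Given only a bound $\sigma^2$ on the reward variance, one elitist rule turns a noiseless fitness-drift bound $\int dz/h(z)$, with $h$ nondecreasing, into a bound of order $\int (1/h+\sigma^2/h^3)\,dz$ plus a boundary term. Conversely, for independent Gaussian noise, we bound the progress of every mutation-only algorithm that observes rewards but not the solutions themselves. If such an algorithm uses subexponentially many unbiased mutations, it needs $(\frac12-o(1))\sigma^2 n\ln n$ expected evaluations to return, with probability $1-o(1)$, the unique optimum of any 1-Lipschitz function on $n$ bits. The constant $\frac12$ is attained on OneMax when $\sigma$ tends to infinity subexponentially.

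**Keywords:** Evolutionary computation, stochastic combinatorial optimization, drift analysis, explicit averaging, black-box complexity

## I. INTRODUCTION

Let $A$ be a finite set of solutions and let $r(x,w)$ be the reward of $x\in A$ under a random vector $w$ of unknown distribution. The stochastic combinatorial optimization (SCO) problem is to maximize $\mu_x:=E_w[r(x,w)]$ using only samples of $r(x,w)$, each of which is called an *evaluation*. We have in mind a set $A$ that is far too large to list, and means that may lie arbitrarily close together.

Chang [4] studied the convergence of elitist EC with explicit averaging for SCO, building on Rudolph's noiseless theory [17]. His argument has every solution sampled infinitely often and provides no rate, so it does not distinguish EC from enumeration. For noiseless problems, that distinction is made by drift analysis [10] [13] [7]. We ask what becomes of a drift bound under noise, and whether a better use of populations or of sampling could improve on the answer.

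The closest general upper bound is due to Akimoto *et al.* [1]. For integer-valued objectives, they show that resampling costs a logarithmic factor under Gaussian noise, and that the running time is at most quadratic in the noiseless one under finite variance. Other positive results concern non-elitist populations [5], adaptive sampling on benchmarks [15], and fitness-level bounds for selection loops with noisy oracles [8]. On the negative side, Friedrich *et al.* [9] showed that a particular mutation-based algorithm fails under strong Gaussian noise while a recombining one succeeds. Without noise, *all* algorithms based on unbiased mutation need $\Omega(n\log n)$ evaluations to find a unique optimum in $\{0,1\}^n$ [14], and the leading term for OneMax is $n\ln n$ [6]. We know of no counterpart that captures the cost of noise.

The search for a single improvement is well understood as the biased-coin problem [3] [11]. Its lower bounds cannot simply be added along a run. An algorithm may breed from individuals that it has not tested, and one evaluation carries information about all ancestors of the individual evaluated.

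This paper gives three results.

1. Theorem 2.1 is a drift theorem for an arbitrary mutation operator and noise with a known variance bound. It involves neither $|A|$ nor the smallest difference between means, and the algorithm stores two solutions.
2. Theorem 2.2 is a converse for Gaussian noise and mutation-only algorithms that do not inspect solutions. Whatever its population and sampling rule, such an algorithm gains no more from $2\eta^2\sigma^2$ evaluations than the record gain of one random walk whose mutations are biased by an amount $\eta$. There is also a charge per mutation, which is exponentially small in our applications.
3. Theorem 2.3 shows that the converse can be exact to leading order. It determines the cost of returning the optimum of OneMax by unbiased mutation when $\sigma\to\infty$ and both $\sigma$ and the number of mutations are subexponential in $n$.

Several ingredients are borrowed. We search jointly over sample sizes and numbers of candidates, as Jamieson *et al.* [11] do. Candidates near an acceptance threshold are expensive to test; Jin *et al.* [12] deal with this by a random margin, where we use decreasing thresholds. The last phase of our OneMax algorithm is Wald's sequential test, used as in [3]. Walks with a controlled bias were studied by Azar *et al.* [2]. The main new step is the reduction of an arbitrary adaptive genealogy to one such walk.

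## II. EVOLUTIONARY COMPUTATION UNDER NOISY EVALUATION

Write $z(x)=\max_y\mu_y-\mu_x$ for the *gap* of $x$, and let $Z=\max_x z(x)$. A mutation operator **mut** is a Markov kernel on $A$, and $D_x=\mu_{\mathbf{mut}(x)}-\mu_x$ is the gain of one mutation. The drift of noiseless elitist selection at $x$ is $E[(D_x)_+]$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The upper bounds use A1 and the lower bounds use A2.

**A1.** A number $\sigma>0$ is known such that $\operatorname{Var} r(x,w)\le\sigma^2$ for all $x\in A$.

**A2.** Every evaluation of $x$ returns $\mu_x$ plus an independent $N(0,\sigma^2)$ error.

### A. A drift theorem

Let $\gamma_k=\sigma2^{-k}$, the resolution of an average of $4^k$ samples. The algorithm in Figure 1 keeps an elitist $x$ and a level $K$. A generation examines many offspring coarsely and a few offspring finely. The integer $k^\circ\ge0$ is an optional guess of a useful resolution, and the default $k^\circ=0$ is always allowed.

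---

**The self-adjusting elitist EC for SCO**

- Choose $x\in A$ arbitrarily and set $K=0$.
- **Repeat** the following generation.
  - For $k=0,\dots,K$, put $d=K-k$. Let $n_{K,k}=4^d$ if $k\in\{0,k^\circ\}$ and $n_{K,k}=\lceil4^d/(d+1)^2\rceil$ otherwise. *Batch $k$* consists of $n_{K,k}$ trials, each of which draws $y=\mathbf{mut}(x)$ and calls Compare$(x,y,k,d+1)$.
  - At the first acceptance, set $x\leftarrow y$ and $K\leftarrow k$, and end the generation.
  - If no offspring is accepted, set $K\leftarrow K+1$.

**Compare**$(x,y,k,I)$

- Put $\theta_i=\gamma_k(1+1/i)/2$. In round $i=1,\dots,I$:
  - Form $2i-1$ averages, each of $2^{14}i^2(i+1)^24^k$ fresh samples of $r(y,w)-r(x,w')$.
  - Reject $y$ unless at least $i$ of the averages are at least $(\theta_i+\theta_{i+1})/2$.
- Accept $y$ if it passes all $I$ rounds.

---

Fig. 1. The self-adjusting elitist EC. The vector $w'$ may equal $w$, as in the best-expert setting of [4], or be independent of it, as in the bandit setting.

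Let $s_k(x)=\Pr\{D_x\ge\gamma_k\}$. Define the *noisy drift*

$$v(x)=\max\Big\{E[D_x;\,D_x\ge\sigma],\ \max_{k\ge1}\frac{s_k(x)\,\gamma_k^3}{\sigma^2\,\ell_k(x)}\Big\},$$

where $\ell_k(x)=1$ for $k=k^\circ$ and $\ell_k(x)=\ln^2(e/s_k(x))$ otherwise. Terms with $s_k(x)=0$ are zero. The cube appears because a gain of $\gamma$ takes about $\sigma^2/\gamma^2$ evaluations to recognize. Let $x(t)$ be the elitist after $t$ evaluations.

**Theorem 2.1:** Assume A1 and let $0<\epsilon\le Z$. Let $H$ be positive and nondecreasing on $[\epsilon,Z]$, with $v(x)\ge H(z(x))$ whenever $z(x)\ge\epsilon$. Put

$$B=C\Big(1+\frac{\sigma^2}{\epsilon^2}+\frac{\epsilon}{H(\epsilon)}+\int_\epsilon^Z\frac{dz}{H(z)}\Big).$$

Then the expected number of evaluations until the elitist has gap less than $2\epsilon$ is at most $B$. Moreover, for all $T,\lambda>0$,

$$\Pr\{z(x(t))\ge\lambda\text{ for some }t\ge T\}\le\frac BT+\frac{2\epsilon}{\lambda}.\tag{1}$$

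*Proof:* We analyze one comparison, then one generation, and then the whole run.

*Step 1: one comparison.* Fix $x,y$, write $D=\mu_y-\mu_x$ and $\gamma=\gamma_k$, and let $P$ be the probability of acceptance. We claim that

$$P\ge\tfrac12\ \text{ if }D\ge\gamma,\qquad(\gamma-D)P\le64^{-I}\gamma\ \text{ if }D\le\gamma/2,\tag{2}$$

and that for every $D$ the expected number of evaluations is at most

$$C4^k(1+I^6P).\tag{3}$$

Let $u_i=(\theta_i-\theta_{i+1})/2=\gamma/(4i(i+1))$. A sampled difference has variance at most $4\sigma^2$. By Chebyshev's inequality, an average in round $i$ deviates from $D$ by $u$ or more with probability at most $2^{-8}(u_i/u)^2$. If each average is on the wrong side of the threshold with probability at most $p$, then a majority is wrong with probability at most $(4p)^i$.

Hence, except with probability $64^{-i}$, round $i$ is passed when $D\ge\theta_i$ and failed when $D\le\theta_{i+1}$. Since $\theta_1=\gamma$ and $\theta_i$ decreases, the first part of (2) follows.

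If $D\le\gamma/2$, a favorable average in round $I$ needs a deviation of at least $u_I+\gamma/2-D$. As $u_I\le\gamma/2$, this has probability at most $2^{-8}(\gamma/2)/(\gamma-D)$. The majority bound gives the second part of (2).

For (3), let $j\le\infty$ be the first index with $D\ge\theta_j$. Each round before round $j-1$ is passed with probability at most $1/64$, so a round $i<j$ is reached with probability at most $64^{-(i-1)}$. If round $j$ is reached, acceptance follows with probability at least $1/2$, so round $j$ is reached with probability at most $2P$. Round $i$ costs at most $Ci^54^k$, and summing gives (3).

*Step 2: one generation.* Condition on the state $(x,K)$ at the start of a generation, and mark values at its end with a prime. At most one offspring is accepted, so by (3) the expected cost is at most

$$C\sum_{k\le K}4^k\big(n_{K,k}+(K-k+1)^6\big)\le C4^K.\tag{4}$$

We use the potential

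$$Y=z(x)+\gamma_K/4.$$

Call an acceptance in batch $k$ *good* if its gain $D$ exceeds $\gamma_k/2$, and *bad* otherwise. The decrease $Y-Y'$ equals $\gamma_K/8$ if nothing is accepted. It equals $D-\gamma_k/4+\gamma_K/4$ after an acceptance in batch $k$. In all cases,

$$Y-Y'\ge\frac{\gamma_K}8+\frac D2\,\mathbf 1\{\text{good}\}-(\gamma_k-D)\,\mathbf 1\{\text{bad}\}.$$

By (2), the subtracted term has expectation at most $\sum_{d\ge0}4^d\,64^{-d-1}\,2^d\gamma_K=\gamma_K/56$. Therefore

$$E[Y-Y']\ge\frac{\gamma_K}{16}+\frac12E[D;\text{good}].\tag{5}$$

In particular, $Y$ is a nonnegative supermartingale.

We next show that at least one of the following holds:

$$E[4^{K'}]\le4^K/2\qquad\text{or}\qquad E[Y-Y']\ge c\,4^Kv(x).\tag{6}$$

We may assume $v(x)>0$. Let $k$ be an index attaining $v(x)$, with $k=0$ standing for the first term in its definition. If $k\ge\max\{K,1\}$, then $4^Kv(x)\le\gamma_K$ and (5) suffices. If $k=K=0$, the single trial gives $E[D;\text{good}]\ge v(x)/2$.

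Now let $k<K$, and let $q$ be the probability that batches $0,\dots,k$ accept nothing. If $q\le1/16$, then

$$E[4^{K'}]\le4^{K-1}+4^{K+1}/16=4^K/2.$$

Otherwise every trial of batch $k$ is reached with probability greater than $1/16$, and (2) gives

$$E[D;\text{good}]\ge\frac{n_{K,k}}{32}\,E[D_x;\,D_x\ge\gamma_k].$$

This proves (6) for $k\in\{0,k^\circ\}$. For other $k$, the inequality $1/16<(1-s_k/2)^{n_{K,k}}$ gives $n_{K,k}s_k<6$. Since $n_{K,k}\ge2^d/3$, we obtain $d+1\le C\ln(e/s_k)$. Thus $n_{K,k}\ge c4^{K-k}/\ell_k(x)$, and (6) follows again.

*Step 3: the run.* Let $J$ be the first generation that starts with $Y<2\epsilon$. Call a generation *productive* if its starting state satisfies the second inequality in (6). Since $K'\le K+1$,

$$4^K+2E[4^{K'}]-2\cdot4^K\le7\cdot4^K\,\mathbf 1\{\text{productive}\}.$$

Sum this over the generations before $\min\{J,j_0\}$ and let $j_0\to\infty$ to get

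$$E\sum_{j<J}4^{K_j}\le2+7E\sum_{j<J}4^{K_j}\,\mathbf 1\{j\text{ productive}\}.\tag{7}$$

Set $H=\infty$ on $(Z,\infty)$ and define

$$f(y)=\frac1{H(\max\{y/2,\epsilon\})}+\frac{\sigma^2}{\max\{y,\epsilon\}^3},\qquad V(y)=\int_0^yf.$$

Since $f$ is nonincreasing, $E[V(Y)-V(Y')]\ge f(Y)E[Y-Y']\ge0$.

Consider a productive generation with $Y\ge2\epsilon$. If $z(x)\ge Y/2$, then $v(x)\ge H(Y/2)$, so $f(Y)E[Y-Y']\ge c4^K$. If $z(x)<Y/2$, then $\gamma_K>2Y$, and (5) gives

$$f(Y)E[Y-Y']\ge\frac{\sigma^2\gamma_K}{16Y^3}\ge\frac{4^K}2.$$

The expectation on the right of (7) is therefore at most $C\,V(\infty)$, where

$$V(\infty)=\frac{2\epsilon}{H(\epsilon)}+2\int_\epsilon^Z\frac{dz}{H(z)}+\frac{3\sigma^2}{2\epsilon^2}.$$

By (4), the expected number of evaluations before generation $J$ is at most $B$.

Finally, $z(x)\le Y$. By the maximal inequality for nonnegative supermartingales, $Y$ reaches $\lambda$ from generation $J$ onward with probability at most $2\epsilon/\lambda$. Together with Markov's inequality, this gives (1). ■

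Noiseless drift estimates can be inserted directly.

**Corollary 2.1:** Assume A1. Let $h$ be positive and nondecreasing on $[\epsilon,Z]$, with $h(\epsilon)\le\epsilon$, and suppose that $E[(D_x)_+]\ge h(z(x))$ whenever $z(x)\ge\epsilon$. Then, for any $k^\circ$, the conclusions of Theorem 2.1 hold with

$$B=C\left(\frac{\epsilon}{h(\epsilon)}+\frac{\sigma^2\epsilon}{h(\epsilon)^3}+\int_\epsilon^Z\Big(\frac1{h(z)}+\frac{\sigma^2}{h(z)^3}\Big)dz\right).$$

*Proof:* Write $v=v(x)$ and $a=(2\sigma^2v)^{1/3}$. Since $\ln^2(e/s)\le2/s$ on $(0,1]$, the definition of $v$ gives $s_k\le\min\{1,(a/\gamma_k)^{3/2}\}$ for $k\ge1$. Summing two geometric series,

$$E[(D_x)_+]\le v+2\sum_{k\ge1}\gamma_ks_k\le v+12a.$$

Hence $1/v\le C(1/h+\sigma^2/h^3)$ with $h=h(z(x))$, and Theorem 2.1 applies. The terms $1+\sigma^2/\epsilon^2$ are absorbed because $h(\epsilon)\le\epsilon$. ■

A constant drift $h\le\epsilon$ thus gives $B=O(Z/h+\sigma^2Z/h^3)$. A multiplicative drift $h(z)=\delta z$ gives

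$$B=O\Big(\frac1\delta\ln\frac{eZ}\epsilon+\frac{\sigma^2}{\delta^3\epsilon^2}\Big).\tag{8}$$

The algorithm is told neither $h$ nor $\epsilon$, and the noise introduces no logarithmic factor.

We remark that (1) also gives convergence with probability one. Suppose that every suboptimal solution has a positive chance of improving, so that $H$ can be taken constant. Let $\lambda$ be the smallest positive gap, and let $T\to\infty$ and then $\epsilon\to0$. It follows that the elitist is almost surely optimal from some time on. Under the connectivity assumption of [17] [4], the supposition holds if **mut** is iterated a geometrically distributed number of times.

### B. A converse for mutation-only search

We now represent each available mutation operator by a distribution $\nu$ on maps $\xi:A\to A$. Every Markov kernel on $A$ has such a representation.

A *mutation-only algorithm* grows a tree of individuals whose root carries a possibly random solution $x_0$. At each step it does one of three things:

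- It chooses an individual and an operator $\nu$. If the individual carries $x$, it receives a child carrying $\xi(x)$, for a fresh $\xi\sim\nu$.
- It evaluates an individual.
- It halts and returns an individual, whose solution we call $x_{\rm out}$.

The algorithm may be randomized and may know $\mu$ and the operators. It observes the tree and the rewards, but not the solutions or the maps drawn, as in the black-box model of [14]. Population size, selection, resampling and backtracking are unrestricted, and offspring need not be evaluated. We require halting with probability one, and write $T$ and $M$ for the numbers of evaluations and mutations.

The *influence* of replacing $\xi$ by $\xi'$ is

$$d(\xi,\xi')=\max_{x,\,G}\big|\mu_{G(\xi(x))}-\mu_{G(\xi'(x))}\big|,$$

where $G$ ranges over compositions of available maps, including the identity. For $\eta>0$, an *$\eta$-tilt* of $\nu$ is a probability distribution $q(\xi)\nu(\xi)$ such that

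$$q(\xi)\le\big(1+\eta\,d(\xi,\xi')\big)^2q(\xi')\quad\text{for all }\xi,\xi'\text{ in the support of }\nu.\tag{9}$$

An *$\eta$-walk* is a sequence $X_{t+1}=\xi_t(X_t)$ in which each $\xi_t$ is drawn from an $\eta$-tilt of an available operator. Both the operator and the tilt may depend on the past of the walk.

**Theorem 2.2:** Assume A2. Let $\phi:A\to\mathbb R$ and $R,\kappa\ge0$. Suppose that every $\eta$-walk, from every starting point, satisfies

$$E\Big[\max_{t\le\tau}\phi(X_t)-\phi(X_0)\Big]\le R+\kappa E[\tau]\tag{10}$$

for all bounded stopping times $\tau$. Then every mutation-only algorithm with finite $E[T]$ and $E[M]$ satisfies

$$E[\phi(x_{\rm out})-\phi(x_0)]\le R\Big(1+\frac{E[T]}{2\eta^2\sigma^2}\Big)+\kappa E[M].\tag{11}$$

*Proof:* We may assume that the number of steps is bounded. Indeed, we can force the algorithm to return the root after $j$ steps and then let $j\to\infty$, since $\phi$ is bounded.

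It also suffices to prove (11) with $2\eta^2\sigma^2$ replaced by a positive integer $m\le2\eta^2\sigma^2$. To recover the stated form, simulate each evaluation by averaging $j$ evaluations of variance $j\sigma^2$, take $m=\lfloor2\eta^2j\sigma^2\rfloor$, and let $j\to\infty$.

*Step 1: weights.* For an individual $u$, let $N_u$ be the final number of evaluations of $u$ and its descendants. Define

$$W_u=\frac{N_u}m+\mathbf 1\{u\text{ or a descendant is returned}\},\qquad\alpha_u=\min\{1,W_u\},$$

$$e_u=\Big(\sum_{v\text{ child of }u}\alpha_v-\alpha_u\Big)_+.$$

Let $S_u$ be the sum of $e$ over $u$ and its descendants. We show by induction from the leaves that $S_u\le W_u-\alpha_u$. With $v$ ranging over the children of $u$, we have $\sum_vW_v\le W_u$. If $e_u>0$, then

$$S_u\le\sum_v\alpha_v-\alpha_u+\sum_v(W_v-\alpha_v)\le W_u-\alpha_u.$$

If $e_u=0$, then $S_u\le\sum_v(W_v-1)_+\le(W_u-1)_+=W_u-\alpha_u$. At the root $o$, this yields

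$$\alpha_o+\sum_ue_u\le1+T/m.\tag{12}$$

*Step 2: weighting a mutation tilts it.* Consider a step at which a child $v$ is created with operator $\nu$. Let $\mathcal F$ contain everything determined before its map is drawn, including the algorithm's random seed and all earlier hidden solutions.

Record all later maps and rewards until the subtree of $v$ has received $m$ evaluations or the algorithm halts. Let $P_\xi$ be the law of this record given $\mathcal F$ and given that the map of $v$ is $\xi$. The algorithm does not see $\xi$, so $\alpha_v$ is the same function of the record for every $\xi$. Put $\psi(\xi)=E_\xi[\alpha_v]$.

Given the earlier entries, each entry of the record has the same law under $P_\xi$ and $P_{\xi'}$, unless it is an evaluation in the subtree of $v$. In that case the two laws are Gaussian, with means at most $d=d(\xi,\xi')$ apart. There are $\min\{N_v,m\}\le m\alpha_v$ such entries. The chain rule for relative entropy gives

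$$\mathrm{KL}(P_{\xi'}\|P_\xi)\le\frac{d^2}{2\sigma^2}\,m\,\psi(\xi')\le\eta^2d^2\psi(\xi').$$

Let $p,p'$ be densities of the two laws. We use the triangle inequality in $L^2$, then $\alpha_v\le1$, and then the standard bound $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(P_{\xi'}\|P_\xi)$:

$$\sqrt{\psi(\xi)}-\sqrt{\psi(\xi')}\le\Big(\int\alpha_v(\sqrt p-\sqrt{p'})^2\Big)^{1/2}\le\eta d\sqrt{\psi(\xi')}.$$

Thus $\psi$ satisfies (9). Either $\psi$ vanishes identically, or $\psi\nu$ is a positive multiple of an $\eta$-tilt of $\nu$.

*Step 3: summing over the tree.* For $b\ge\phi(x)$, let

$$g(x,b)=\sup E\Big[\Big(\max_{t\le\tau}\phi(X_t)-b\Big)_+-\kappa\tau\Big],$$

where the supremum is over $\eta$-walks from $x$ and bounded stopping times. Taking $\tau=0$ and using (10) shows that $0\le g\le R$. A walk may take one step and then continue almost optimally. Hence, for $\xi$ drawn from any $\eta$-tilt and $b'=\max\{b,\phi(\xi(x))\}$,

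$$E\big[b'-b+g(\xi(x),b')\big]\le g(x,b)+\kappa.\tag{13}$$

Let $x_u$ be the solution carried by $u$, let $b_u$ be the maximum of $\phi$ on the path from the root to $u$, and put $g_u=g(x_u,b_u)$. Write $v^-$ for the parent of $v$. The quantities $b_v$ and $g_v$ are determined by $\mathcal F$ and the map of $v$. Step 2 and (13) therefore give

$$E\big[\alpha_v(b_v-b_{v^-}+g_v)\mid\mathcal F\big]\le E\big[\alpha_v(g_{v^-}+\kappa)\mid\mathcal F\big].$$

Sum over the mutation steps and collect the coefficient of each $g_u$. With (12), this gives

$$E\sum_{v\ne o}\alpha_v(b_v-b_{v^-})\le E\Big[g_o\alpha_o+\sum_ug_ue_u\Big]+\kappa E[M]\le R\Big(1+\frac{E[T]}m\Big)+\kappa E[M].$$

Every term of the sum on the left is nonnegative, and $\alpha_v=1$ along the path to the returned individual. That sum is therefore at least $\phi(x_{\rm out})-\phi(x_0)$. ■

The first consequence is that the cubic terms of the previous subsection are necessary.

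**Corollary 2.2:** Assume A2. Let $L\ge32$ be even, $0<s\le1/9$ and $\gamma>0$. Take $A=\{0,\dots,L\}$, $\mu_i=\gamma i$ and $x_0=0$. Let mutation send $i$ to $\min\{i+1,L\}$ with probability $s$, and to $\max\{i-1,0\}$ otherwise. If a mutation-only algorithm with $E[M]\le2^{L/2}$ returns a gap of at most $Z/4$ with probability at least $1/2$, then

$$E[T]\ge\frac{\sigma^2Z}{288\,s\gamma^3}.$$

*Proof:* The influence of exchanging the two maps is at most $2\gamma$. With $\eta=1/(2\gamma)$, the odds of an upward step under any tilt are at most $\rho=4s/(1-s)\le1/2$. Hence $\rho^{-X_t}$ does not increase in expectation, except by at most $1$ at state $0$.

By optional stopping, a walk from $i$ reaches $j>i$ by time $\tau$ with probability at most $\rho^{j-i}+\rho^jE[\tau]$. Summing over $j$ shows that $\phi(i)=(i-L/2)_+$ satisfies (10) with $R=9s$ and $\kappa=2^{-L/2}$. Then (11) gives

$$L/8\le2+18s\gamma^2E[T]/\sigma^2.$$

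The claim follows from $L/8-2\ge L/16$ and $Z=L\gamma$. ■

For $\gamma\le\sigma$, Theorem 2.1 gives an upper bound of the same order when $\gamma/2<\gamma_{k^\circ}\le\gamma$. For $s=1/9$, the instance has constant drift $h=\gamma/9$ and multiplicative drift $\delta=1/(9L)$. So the term $\sigma^2Z/h^3$, and the term $\sigma^2/(\delta^3\epsilon^2)$ in (8) with $\epsilon$ a small constant multiple of $Z$, are optimal up to constants within the stated mutation budget.

### C. Unbiased mutation on bit strings

Let $A=\{0,1\}^n$ and let $x_0$ be uniform. For $0\le k\le n$, let $\nu_k$ flip a uniformly chosen set of $k$ bits. We call a mutation-only algorithm with these operators *unbiased*. By randomizing $k$, it can perform standard bit mutation at any rate, heavy-tailed mutation and uniform restarts. Indeed, it can apply every unary unbiased operator [6].

We call $\mu$ *1-Lipschitz* if flipping one bit changes it by at most $1$. OneMax, the number of one-bits, is an example.

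**Theorem 2.3:** Assume A2 and let $n\to\infty$, with $\sigma$ allowed to depend on $n$.

(a) Let $\mu$ be 1-Lipschitz with a unique maximizer $x^*$. An unbiased mutation-only algorithm with $E[M]\le2^{o(n)}$ that returns $x^*$ with probability $p$ has

$$E[T]\ge\big(p-o(1)\big)\,\frac{\sigma^2n\ln n}2.$$

(b) If $\sigma\to\infty$, there is an unbiased mutation-only algorithm with $M\le T+1$ that returns the optimum of OneMax with probability $1-o(1)$ and has

$$E[T]\le\big(1+o(1)\big)\,\frac{\sigma^2n\ln n}2.$$

The two bounds match when $\sigma\to\infty$ and $\ln\sigma=o(n)$.

*Proof:* (a) Fix $\Lambda\ge4$, and define

$$\Gamma=(1+2\eta)^2=\Lambda-2,\qquad N=\lfloor n/\Lambda^4\rfloor,\qquad\rho=2\Lambda^{-3}.$$

Let $a(x)$ be the Hamming distance from $x$ to $x^*$, and let $b(x)=\min\{a(x),n-a(x)\}$. Put $\Psi(b)=\Lambda^b/\binom nb$ for $b\le N$, and $\Psi(b)=0$ for $b>N$. For $1\le l\le N$,

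$$\frac{\Psi(l)}{\Psi(l-1)}\le\frac{\Lambda l}{n-N}\le\rho.\tag{14}$$

We claim that one step of an $\eta$-walk, taking $b$ to $b'$, satisfies

$$E[\Psi(b')]\le\Psi(b)+\kappa_0,\qquad\kappa_0=\Gamma n^2(n+1)\Psi(N).\tag{15}$$

Two sets of $k$ bits differ in at most $2\min\{k,n-k\}$ positions. This bounds the influence, because $\mu$ is 1-Lipschitz. Averaging (9) over $\xi'\sim\nu_k$ gives $q\le(1+2\eta\min\{k,n-k\})^2$, and this is the only property of the tilt that we use.

Complementing the string or the flipped set does not affect $b$ or $b'$. We may therefore assume $a=b$ and $k\le n/2$, so that $q\le\min\{\Gamma^k,\Gamma n^2\}$. The case $k=0$ is trivial, so let $k\ge1$.

Let $Q(a,a')$ be the transition probability of the distance under the untilted $\nu_k$. Flipping is symmetric, so

$$\binom naQ(a,a')=\binom n{a'}Q(a',a).\tag{16}$$

If $b>N$, then (16) gives $Q(a,a')\Psi(b')\le\Lambda^N/\binom na\le\Psi(N)$ for each of the $n+1$ values of $a'$. This proves (15) in that case.

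If $b\le N$, the outcomes with $b'>b$ contribute at most $\rho\Psi(b)$, by (14). The other outcomes have $a'=b'\le a$, because $a'\le N+n/2<n-N$. A move from $a'$ back to $a$ flips exactly $j$ incorrect bits, where $a-a'=k-2j$. Hence $Q(a',a)\le\binom kj(N/n)^j\le\binom kj\Lambda^{-4j}$. By (16), these outcomes contribute at most

$$\Gamma^k\Psi(b)\sum_j\Lambda^{2j-k}\binom kj\Lambda^{-4j}\le\Big(\frac{\Gamma(1+\Lambda^{-2})}\Lambda\Big)^k\Psi(b)\le\Big(1-\frac1\Lambda\Big)\Psi(b).$$

Since $\rho\le1/\Lambda$, this completes the proof of (15).

Now define

$$\phi(x)=\sum_{b(x)<l\le N/2}\frac nl.$$

Let $1\le l\le N/2$. By (14), (15) and optional stopping, a walk started at $b\ge l$ reaches $\{b\le l-1\}$ by time $\tau$ with probability at most

$$\frac{\Psi(b)+\kappa_0E[\tau]}{\Psi(l-1)}\le\frac{\Lambda l}{n-N}\,\rho^{\,b-l}+\Gamma n^2(n+1)\rho^{N/2}E[\tau].$$

Multiplying by $n/l$ and summing over $l\le\min\{b,N/2\}$ proves (10) with

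$$R=\frac{\Lambda}{(1-\Lambda^{-4})(1-\rho)},\qquad\kappa=\Gamma n^4(n+1)\rho^{N/2}.$$

For fixed $\Lambda$, the number $\kappa$ is exponentially small in $n$, so $\kappa E[M]=o(1)$. Also $\phi\ge0$ and $\phi(x^*)=(1+o(1))n\ln n$. Finally, $E[\phi(x_0)]=o(1)$, since $b(x_0)<N$ has exponentially small probability. Theorem 2.2 gives

$$E[T]\ge\frac{2\eta^2}R\big(p-o(1)\big)\sigma^2n\ln n.$$

As $\Lambda\to\infty$ we have $4\eta^2/\Lambda\to1$ and $R/\Lambda\to1$, so $2\eta^2/R\to1/2$. This proves (a).

(b) The algorithm flips one bit per mutation and has two phases. It is halted after $\lceil\sigma^2n^2\rceil$ evaluations at the latest.

*First phase.* Run the algorithm of Figure 1, with independent samples and $1/2<\gamma_{k^\circ}\le1$, for $\lceil\sigma^2n\sqrt{\ln n}\rceil$ evaluations. Theorem 2.1 applies with $H(z)=z/(8n\sigma^2)$. For $\epsilon=n/\ln^2n$ it gives $B=O(\sigma^2n\ln\ln n)$. By (1), the resulting gap is less than $n/\ln n$ with probability $1-o(1)$.

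Average $\lceil16\sigma^2\ln n\rceil$ further evaluations of the elitist and round to an integer $y$. This is its true value except with probability $2n^{-2}$. Halt if $n-y\ge n/\ln n$.

*Second phase.* While $y<n$, create an offspring and evaluate it repeatedly, obtaining $r_1,r_2,\dots$. Track

$$S_t=\frac2{\sigma^2}\sum_{j\le t}(r_j-y),$$

the log-likelihood ratio of mean $y+1$ against mean $y-1$. Reject the offspring when $S_t\le-\beta$, where $\beta=\sigma^{-1/2}$. Accept it as the new elitist, and increase $y$ by one, when $S_t\ge3\ln n$. Return the elitist when the loop ends.

Suppose that $y$ is correct and the gap is $z\ge1$. Let $P_+$ and $P_-$ be the acceptance probabilities of a better and a worse offspring. Wald's likelihood-ratio inequalities give

$$P_+\ge1-e^{-\beta},\qquad P_-\le n^{-3}P_+.$$

The next accepted offspring is therefore worse with probability at most $P_-/((z/n)P_+)\le n^{-2}$. So $y$ is ever incorrect with probability $O(1/n)$, and such runs contribute $O(\sigma^2n)$ to $E[T]$.

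The increments of $S_t$ are Gaussian, with mean $\pm2/\sigma^2$ and standard deviation $2/\sigma$. Given that a Gaussian variable exceeds a nonnegative level, its mean excess is at most the absolute value of its mean plus its standard deviation. The mean overshoot at either boundary is thus at most $\omega=2/\sigma^2+2/\sigma=o(\beta)$.

By Wald's identity, testing a worse offspring costs at most $\sigma^2(\beta+\omega)/2$ evaluations in expectation. Testing a better one costs at most $\sigma^2P_+(3\ln n+\omega)/2$. The expected number of trials at gap $z$ is at most $n/(zP_+)$, so their expected cost is at most

$$\frac{\sigma^2n}{2z}\cdot\frac{\beta+\omega}{1-e^{-\beta}}+\frac{\sigma^2}2(3\ln n+\omega)=(1+o(1))\frac{\sigma^2n}{2z}+O(\sigma^2\ln n).$$

Summing over $1\le z<n/\ln n$ gives $(1+o(1))\sigma^2n\ln n/2$, and the first phase is of lower order. By Markov's inequality, the cutoff is reached with probability $o(1)$. ■

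We remark that recombination escapes this bound. The following weighted vote is a variant of the voting methods in [16]. Evaluate $T$ uniform strings $x^1,\dots,x^T$ once each on OneMax, obtaining $r_1,\dots,r_T$. Set bit $i$ to one if

$$\sum_t(2x^t_i-1)(r_t-n/2)>0.$$

Each term has mean $1/2$ and is sub-Gaussian with variance proxy $\sigma^2+n/4$. With $T=\lceil(16\sigma^2+4n)\ln n\rceil$, all bits are correct with probability at least $1-1/n$. Every algorithm covered by part (a) that succeeds with constant probability is thus slower by a factor $\Omega(\min\{\sigma^2,n\})$. The advantage of recombination under noise, shown in [9] against one algorithm, therefore holds as a polynomial factor against this entire class.

## III. CONCLUDING REMARKS

Theorem 2.2 uses no structure of bit strings. To apply it to another representation, one bounds the influence of a mutation and the record gain of a single tilted walk.

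The lower bounds concern the solution that an algorithm returns, and we make no claim about the first time an optimum is generated without being recognized. They do not cover algorithms that inspect solutions, which include the vote above and the tables indexed by solution in [4]. The factor $\ln^2(e/s_k)$ in the noisy drift is paid when the useful resolution is unknown. It disappears in Corollary 2.1, and we do not claim that it is optimal.

## REFERENCES

[1] Y. Akimoto, S. Astete-Morales, and O. Teytaud, "Analysis of runtime of optimization algorithms for noisy functions over discrete codomains," *Theoretical Computer Science*, vol. 605, pp. 42–50, 2015.

[2] Y. Azar, A. Z. Broder, A. R. Karlin, N. Linial, and S. Phillips, "Biased random walks," *Combinatorica*, vol. 16, pp. 1–18, 1996.

[3] K. Chandrasekaran and R. Karp, "Finding a most biased coin with fewest flips," in *Proc. of the Conference on Learning Theory*, 2014.

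[4] H. S. Chang, "On convergence of evolutionary computation for stochastic combinatorial optimization," ISR Technical Report 2009-16, University of Maryland, 2009.

[5] D.-C. Dang and P. K. Lehre, "Efficient optimisation of noisy fitness functions with population-based evolutionary algorithms," in *Proc. of Foundations of Genetic Algorithms*, 2015.

[6] B. Doerr, C. Doerr, and J. Yang, "Optimal parameter choices via precise black-box analysis," *Theoretical Computer Science*, vol. 801, pp. 1–34, 2020.

[7] B. Doerr, D. Johannsen, and C. Winzen, "Multiplicative drift analysis," *Algorithmica*, vol. 64, pp. 673–697, 2012.

[8] K. Fackeldey and C. Schütte, "Closed-loop generative selection: convergence, memory, and noisy oracles," arXiv:2607.22211, 2026.

[9] T. Friedrich, T. Kötzing, M. S. Krejca, and A. M. Sutton, "The benefit of sex in noisy evolutionary search," arXiv:1502.02793, 2015.

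[10] J. He and X. Yao, "Drift analysis and average time complexity of evolutionary algorithms," *Artificial Intelligence*, vol. 127, pp. 57–85, 2001.

[11] K. Jamieson, D. Haas, and B. Recht, "On the detection of mixture distributions with applications to the most biased coin problem," arXiv:1603.08037, 2016.

[12] T. Jin, K. Huang, J. Tang, and X. Xiao, "Optimal streaming algorithms for multi-armed bandits," in *Proc. of the International Conference on Machine Learning*, 2021; corrected version arXiv:2410.17835.

[13] D. Johannsen, *Random Combinatorial Structures and Randomized Search Heuristics*, Ph.D. Thesis, Universität des Saarlandes, 2010.

[14] P. K. Lehre and C. Witt, "Black-box search by unbiased variation," *Algorithmica*, vol. 64, pp. 623–642, 2012.

[15] C. Qian, C. Bian, Y. Yu, K. Tang, and X. Yao, "Analysis of noisy evolutionary optimization when sampling fails," arXiv:1810.05045, 2018.

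[16] J. E. Rowe and Aishwaryaprajna, "The benefits and limitations of voting mechanisms in evolutionary optimisation," in *Proc. of Foundations of Genetic Algorithms*, 2019.

[17] G. Rudolph, "Finite Markov chain results in evolutionary computation: a tour d'horizon," *Fundamenta Informaticae*, vol. 35, pp. 67–89, 1998.
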